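\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\score}{\nabla\log}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Score-based deterministic samplers come to rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deterministic counterpart of Langevin dynamics moves particles with velocity $\nabla\log\pi-\nabla\log f_t$ for an infinite time. Their law $f_t$ converges to the target $\pi$, but this does not imply that any particle converges. We prove that almost every trajectory has finite length for every smooth positive target, with no assumption on tails, curvature or isoperimetry. The map from the seed to the final position is a smooth diffeomorphism between open sets of full measure. For targets with a bounded number of modes, in a spectral sense, the expected length is at most logarithmic in the relaxation time, uniformly in the dimension. The logarithm is sharp, and it is exponentially smaller than the classical Fisher information bound. With a learned score the particles still stop if the square root of the score-matching loss is summable in time. This threshold is sharp for every target in dimension at least two.
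\end{abstract}

\maketitle

\section{Introduction}

The probability flow ODE of a diffusion model \cite{song} runs for a finite time. It therefore assigns one output to each seed, and one can interpolate between seeds or invert the model. Ilin, Sushko and Hu \cite{ISH} seek the same advantages when the target $\pi$ is known only through its score. They simulate
\begin{equation}\label{eq:GF}\tag{GF ODE}
\frac{\dd X_t}{\dd t}=\score\pi(X_t)-\score f_t(X_t),\qquad f_t=\operatorname{law}(X_t),
\end{equation}
with $\score f_t$ replaced by a neural network, and study the convergence of $f_t$ to $\pi$.

This flow has no final time, so a seed has an output only if its trajectory converges. Convergence of the law is not enough: a Langevin particle has the same law $f_t$ and never stops. We ask: \textbf{Do the deterministic particles stop, and how far do they travel before they do?}

The classical tool is the estimate of Otto and Villani \cite{OV},
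\begin{equation}\label{eq:OV}
\E\int_0^\infty|\dot X_t|\dd t\le\int_0^\infty\sqrt{\F(f_t\|\pi)}\dd t,
\end{equation}
where $\F$ is the relative Fisher information. Under the log-Sobolev inequality $\KL\le\alpha\F$, the right side is at most $2\sqrt{\alpha\KL(f_0\|\pi)}$. For heavy-tailed targets it can be infinite, and for multimodal targets it can be exponential in the distance between the modes. We show that the particles behave much better than \eqref{eq:OV} suggests.

{\bf Contributions.} Let $\pi$ and $f_0$ be smooth and positive, with $H:=\KL(f_0\|\pi)<\infty$.
\begin{enumerate}
\item With no further assumption, almost every trajectory has finite length, and the seed-to-sample map is a smooth diffeomorphism between open sets of full measure (Theorem \ref{thm:stop}).
\item If the Langevin generator has spectral gap at least $\lambda$, and its spectrum below $\Lambda\ge\lambda$ consists of at most $K$ eigenvalues, then the expected length is at most
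\[
CK^2\Lambda^{-1/2}\log(e\Lambda/\lambda)\,(\sqrt H+H),
\]
with $C$ an absolute constant (Theorem \ref{thm:length}). This covers all mixtures of $K$ densities with Poincar\'e constant at most $1/\Lambda$. Neither the logarithm nor the factor $\sqrt H+H$ can be improved.
\item Let $d\ge2$ and let $\gamma\ge0$ be smooth and non-increasing. A score-matching loss of at most $\gamma(t)^2$ forces the particles to stop if and only if $\int_0^\infty\gamma<\infty$, whatever the target (Theorems \ref{thm:learned} and \ref{thm:swirl}).
\end{enumerate}

{\bf Related work.} The inverse of the limiting map of \eqref{eq:GF} is the Langevin transport map of Kim and Milman \cite{KM}. Fathi, Mikulincer and Shenfeld \cite{FMS} point out that existence of the limit is a nontrivial matter in general. It has been obtained from a log-Sobolev inequality \cite{OV}, or from Lipschitz estimates when $\pi$ is Gaussian or satisfies convexity or curvature conditions \cite{KM,MS,FMS,CE}. Higher regularity for Gaussian $\pi$ is studied in \cite{St}. In all these settings the diffusion has a spectral gap. We know of no earlier result for general $\pi$, and of no length bound logarithmic in the relaxation time. The \emph{time} that the flow needs on multimodal targets remains long \cite{McB}, and our results do not shorten it.

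Several of our tools have known relatives. Theorem \ref{thm:grad} is a differential analogue of Pitman's theorem \cite{Pit} that $\sum_n\|\delta_xP^n-\delta_yP^n\|_{\rm TV}<\infty$ for an ergodic countable Markov chain. Lemma \ref{lem:flux} uses the truncation method of Boccardo and Gallou\"et \cite{BG}. Lemma \ref{lem:pinsker} is an entropy version of the bilinear estimates in \cite{CD}. Lemma \ref{lem:cheeger} adapts the step-function approximation behind the improved Cheeger inequality \cite{KLLOT}, with steps chosen as in the Hobby--Rice theorem \cite{HR}. We count modes through a higher-order spectral gap, as in \cite{KLV}. The comparison of learned and exact flows over a bounded time is a variant of the relative entropy estimate in \cite{BV}.

{\bf Organization.} Section \ref{sec:setup} describes the dynamics and collects standard facts. Section \ref{sec:conv} contains the theorems and their proofs. Section \ref{sec:ex} applies them to specific targets and shows that the length bound is sharp. Section \ref{sec:concl} lists what remains open.

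\section{Deterministic sampling dynamics}\label{sec:setup}

Throughout, $\pi$ and $f_0$ are smooth positive probability densities on $\R^d$ with $H=\KL(f_0\|\pi)<\infty$. The norms $\|\cdot\|_p$ and the pairing $\ip\cdot\cdot$ are taken with respect to $\pi$. A \emph{relative density} is a function $h\ge0$ with $\|h\|_1=1$. For such $h$ we write
\[
\Ent(h)=\int h\log h\dd\pi=\KL(h\pi\|\pi),\qquad \F(h)=\int\frac{|\nabla h|^2}{h}\dd\pi=\F(h\pi\|\pi).
\]
By Cauchy--Schwarz, $\|\nabla h\|_1\le\sqrt{\F(h)}$.

Let $\A=\Delta+\score\pi\cdot\nabla$ and $P_t=e^{t\A}$. We use the following standard facts \cite{BGL,Gri,Lie}, none of which restricts the growth of $\score\pi$.
\begin{enumerate}
\item[(F1)] The operator $\A$ is self-adjoint on $L^2(\pi)$, with form $\|\nabla g\|_2^2$ and form domain $W^{1,2}(\pi)$. The semigroup $P_t$ is that of the Langevin diffusion, which does not explode. It has a smooth, positive, symmetric kernel $p_t(x,y)$ with respect to $\pi$.
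\item[(F2)] For $g\in L^1(\pi)$, the function $P_tg$ is smooth for $t>0$, and up to $t=0$ if $g$ is smooth. It converges in $L^1(\pi)$ to $\int g\dd\pi$ as $t\to\infty$. For a relative density $h$, we have $\Ent(P_th)+\int_0^t\F(P_sh)\dd s\le\Ent(h)$.
\item[(F3)] If $B\Subset B'$ are balls and $\partial_tu=\A u$ on $(t-1,t]\times B'$, then
\[
\|u_t\|_{C^m(B)}\le C(\pi,B,B',m)\int_{t-1}^t\int_{B'}|u_s|\dd\pi\dd s .
\]
The same holds for time windows of any other fixed length.
\end{enumerate}

Put $h_0=f_0/\pi$, $h_t=P_th_0$ and $f_t=h_t\pi$. The velocity in \eqref{eq:GF} is $v_t=-\score h_t$, and $\partial_tf_t+\nabla\cdot(f_tv_t)=0$. We pass from densities to trajectories by \cite[Proposition 8.1.8]{AGS}:
\begin{enumerate}
\item[(F4)] Suppose that a weakly continuous curve of probability densities $f_t$ solves the continuity equation for a smooth field $v_t$, and that $\int_0^T\E_{f_t}|v_t|\dd t<\infty$ for all $T$. Then the trajectory of $f_0$-almost every seed exists for all time, and $X_t$ has law $f_t$ when $X_0\sim f_0$.
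\end{enumerate}
This applies to \eqref{eq:GF}, since $\int_0^T\|\nabla h_t\|_1\dd t\le\sqrt{TH}$. The expected length of a trajectory is therefore
\begin{equation}\label{eq:ell}
\E\int_0^\infty|\dot X_t|\dd t=\ell(h_0),\qquad\text{where}\quad \ell(g):=\int_0^\infty\|\nabla P_tg\|_1\dd t .
\end{equation}
Although the velocity is nonlinear in $h_0$, the functional $\ell$ is a seminorm, possibly infinite. This lets us decompose the initial data.

\subsection{Score-Based Transport Modeling}\label{sec:sbtm}

In Score-Based Transport Modeling (SBTM) \cite{BV,ISH}, a learned field $s_t$ replaces the unknown score:
\begin{equation}\label{eq:SBTM}\tag{SBTM}
\frac{\dd\tilde X_t}{\dd t}=\score\pi(\tilde X_t)-s_t(\tilde X_t),\qquad \tilde X_0\sim f_0 .
\end{equation}
We treat $s_t$ as a given smooth field, however it was trained. Write $\tilde f_t=\tilde h_t\pi$ for the law of $\tilde X_t$, and $L_t=\E_{\tilde f_t}|s_t-\score\tilde f_t|^2$ for the loss. By a \emph{solution} of \eqref{eq:SBTM} we mean one that almost surely exists for all time, has a smooth positive density, and satisfies the dissipation inequality of \cite[Theorem 3.2 and Remark 3.3]{ISH}:
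\begin{equation}\label{eq:ISH}
\Ent(\tilde h_t)+\frac12\int_0^t\F(\tilde h_r)\dd r\le H+\frac12\int_0^tL_r\dd r .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\textbf{Why should the particles stop when $f_t$ converges slowly?} The probability current $-\pi\nabla h_t$ always points down the level sets of $h_t$, so it has no loops. The current through a level set is therefore bounded by the rate $\|\partial_th_t\|_1$ at which mass is redistributed. Reversibility then limits how often mass can be sent back and forth. Theorem \ref{thm:grad} combines these two observations in a bounded region, and Theorem \ref{thm:stop} follows from it. Theorem \ref{thm:length} combines them globally. Theorems \ref{thm:learned} and \ref{thm:swirl} treat learned scores.

\subsection{Integrability of the velocity}

We begin with the absence of loops.

\begin{lemma}\label{lem:flux}
Let $g$ be in the domain of $\A$.
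\begin{enumerate}
\item[(a)] For every bounded integrable $w:\R\to[0,\infty)$, we have $\int w(g)|\nabla g|^2\dd\pi\le\frac12\|\A g\|_1\int_\R w$.
\item[(b)] For every ball $B$, we have $\int_B|\nabla g|\dd\pi\le C(\pi,B)\|\A g\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the primitive $\Phi$ of $w$ that satisfies $|\Phi|\le\frac12\int w$. The left side equals $-\ip{\Phi(g)}{\A g}$.

For (b), the case $\A g=0$ is trivial. By scaling and adding a constant, assume that $\|\A g\|_1=1$ and that $g$ has Lebesgue median zero on $B$. Fix $2<q<\infty$ with $W^{1,2}(B)\subset L^q(B)$, and put $\delta=(q-2)/(q+2)$. By (a),
\begin{equation}\label{eq:trunc}
\int|\nabla g|^2(1+|g|)^{-1-\delta}\dd\pi\le1/\delta .
\end{equation}
The function $u=\sgn(g)\big((1+|g|)^{(1-\delta)/2}-1\big)$ has median zero on $B$, and \eqref{eq:trunc} bounds $\nabla u$ in $L^2(B)$. The Sobolev--Poincar\'e inequality then bounds $u$ in $L^q(B)$. Since $q(1-\delta)/2=1+\delta$, this gives $\int_B(1+|g|)^{1+\delta}\dd\pi\le C$. Combine this with \eqref{eq:trunc} by Cauchy--Schwarz.
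\end{proof}

\begin{theorem}[Gradients are integrable in time]\label{thm:grad}
For every ball $B$ and every $m\ge0$ there is $C=C(\pi,B,m)$ such that
\[
\int_1^\infty\|\nabla P_tg\|_{C^m(B)}\dd t\le C\|g\|_1\qquad\text{for all }g\in L^1(\pi).
\]
\end{theorem}

\begin{proof}
Fix an open ball $B'\Supset B$, a point $x\in B$ and a multi-index $\beta\ne0$. The constants below are uniform in $x\in B$.

\emph{Step 1: averages of the gradient.} Let $\xi\in L^\infty(B';\R^d)$. By Lemma \ref{lem:flux}(b), the map $\A u\mapsto\int_{B'}\xi\cdot\nabla u\dd\pi$ is a well-defined bounded functional on a subspace of $L^1(\pi)$. By Hahn--Banach, it equals $\ip{\varphi}{\A u}$ for some $\varphi$ with $\|\varphi\|_2\le\|\varphi\|_\infty\le C\|\xi\|_\infty$. For $g\in L^2(\pi)$, the spectral theorem gives $\ip\varphi{\A P_tg}=-\int\sigma e^{-\sigma t}\dd\mu(\sigma)$, where the signed measure $\mu$ on $[0,\infty)$ has total variation at most $\|\varphi\|_2\|g\|_2$. Hence
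\begin{equation}\label{eq:weak}
\int_0^\infty\Big|\int_{B'}\xi\cdot\nabla P_tg\dd\pi\Big|\dd t\le C\|\xi\|_\infty\|g\|_2 .
\end{equation}

\emph{Step 2: derivatives at a point.} Let $u$ be a smooth solution of $\partial_tu=\A u$ on $[-1,0]\times\overline{B'}$. Fix $\chi\in C_c^\infty(B')$ with $\int\chi\dd\pi=1$, and put $c(s)=\ip\chi{u_s}$. Both $|c'(s)|$ and $\int_{B'}|u_s-c(s)|\dd\pi$ are at most $C\int_{B'}|\nabla u_s|\dd\pi$. The first bound is integration by parts, and the second is the Poincar\'e inequality on $B'$. Applying (F3) to $u-c(0)$ gives
\[
|\partial^\beta u_0(x)|\le C\int_{-1}^0\int_{B'}|\nabla u_s|\dd\pi\dd s .
\]
By Hahn--Banach, there is a field $\Xi$ with $|\Xi|\le C$ such that
$\partial^\beta u_0(x)=\int_{-1}^0\int_{B'}\Xi_s\cdot\nabla u_s\dd\pi\dd s$
for all such $u$. Apply this to $u_s=P_{t+s}g$ for each $t>1$, and use \eqref{eq:weak} with $\xi=\Xi_s$. We obtain
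\begin{equation}\label{eq:L2}
\int_1^\infty|\partial^\beta P_tg(x)|\dd t\le C\|g\|_2 .
\end{equation}

\emph{Step 3: from $L^2$ to $L^1$.} Put $q_t(y)=\partial_x^\beta p_t(x,y)$. We claim that
\begin{equation}\label{eq:kernel}
\sup_{y\in\R^d}\int_1^\infty|q_t(y)|\dd t\le C .
\end{equation}
Since $\|p_t(\cdot,y)\|_1=1$, (F3) bounds $q_t(y)$ for $t\in[1,2]$. Estimate \eqref{eq:L2} with $g=p_1(\cdot,y)$ gives $\int_2^\infty|q_t(y)|\dd t\le Cp_2(y,y)^{1/2}$. This proves the claim for $y\in\overline{B'}$.

For $y\in\partial B'$, extend $p_t(\cdot,y)$ by zero to $t\le0$. The result is a distributional, hence smooth, solution on $\R\times B'$. By (F3), its spatial derivatives are bounded on $B$, uniformly in $t$ and $y\in\partial B'$. Thus $\sup_{y\in\partial B'}\int_0^\infty|q_t(y)|\dd t\le C$.

Finally, start the Langevin diffusion $Y$ at $y\notin\overline{B'}$, and let $\tau$ be its hitting time of $\partial B'$. The strong Markov property gives $p_t(\cdot,y)=\E[p_{t-\tau}(\cdot,Y_\tau);\tau<t]$ on $B$. The uniform bounds just obtained let us differentiate, so $q_t(y)=\E[q_{t-\tau}(Y_\tau);\tau<t]$. Integrating in $t$ completes the proof of \eqref{eq:kernel}.

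By \eqref{eq:kernel}, estimate \eqref{eq:L2} holds with $\|g\|_1$ in place of $\|g\|_2$. Integrate it over $x\in B$, sum over $1\le|\beta|\le m+d+2$, and use the embedding $W^{m+d+1,1}(B)\subset C^m(\overline B)$.
\end{proof}

We can now answer the first half of our question. Write $X_t(x)$ for the trajectory of \eqref{eq:GF} with seed $x$.

\begin{theorem}[The particles stop]\label{thm:stop}
Let $\Omega$ be the set of seeds whose trajectory exists for all time and has a limit $X_\infty(x)\in\R^d$. Then $\Omega$ is open, its complement has Lebesgue measure zero, and every trajectory starting in $\Omega$ has finite length. The map $X_\infty$ is a $C^\infty$ diffeomorphism from $\Omega$ onto an open set of full measure, and it pushes $f_0$ forward to $\pi$. For every compact $\Gamma\subset\Omega$ and every $m\ge0$, there is $C$ independent of $t$ such that
\begin{equation}\label{eq:rate}
\|X_\infty-X_t\|_{C^m(\Gamma)}\le C\int_{\R^d}|f_{t-1}-\pi|\dd x\qquad\text{for all }t\ge1 .
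\end{equation}
\end{theorem}

\begin{remark}
The sampler therefore has a smooth, invertible latent representation for every target. Locally, the whole map converges at least as fast as the law does in total variation.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
By (F2) and (F3), $h_t\to1$ in $C^m(B)$ for every ball $B$ and every $m$. So on $[0,\infty)\times B$ the function $h_t$ is bounded below by a positive constant, and all its spatial derivatives are bounded. It follows that $\|v_t\|_{C^m(B)}\le C\|\nabla h_t\|_{C^m(B)}$. Theorem \ref{thm:grad} with $g=h_{t-1}-1$ gives
\begin{equation}\label{eq:vint}
\int_t^\infty\|v_s\|_{C^m(B)}\dd s\le C\|h_{t-1}-1\|_1\quad(t\ge1),\qquad\text{and so}\quad\int_0^\infty\|v_s\|_{C^m(B)}\dd s<\infty .
\end{equation}

Let $B_R$ be the open ball of radius $R$ about the origin. Choose $t_R$ with $\int_{t_R}^\infty\|v_s\|_{C^0(B_{R+1})}\dd s<1$. A trajectory that lies in $B_R$ at some time $t\ge t_R$ never leaves $B_{R+1}$ afterwards, and it has finite length. Conversely, every convergent trajectory is of this kind for some $R$. By continuous dependence on the seed, $\Omega$ is open, and the trajectories from a compact subset of $\Omega$ stay in one ball. By (F4), $f_0(\Omega)\ge f_t(B_R)$ for $t\ge t_R$. Letting $t\to\infty$ and then $R\to\infty$ gives $f_0(\Omega)=1$.

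Let the trajectories from $\Gamma$ stay in the ball $B$. Apply Gr\"onwall's inequality to the variational equations, by induction on the order. By \eqref{eq:vint}, each derivative of $X_t$ is bounded on $\Gamma$ uniformly in $t$. Hence $\|\dot X_t\|_{C^m(\Gamma)}\le C\|v_t\|_{C^m(B)}$, which gives the smoothness of $X_\infty$ and \eqref{eq:rate}. Moreover, for $x,y\in\Gamma$,
\[
|X_\infty(x)-X_\infty(y)|\ge|x-y|\exp\Big(-\int_0^\infty\|\nabla v_t\|_{C^0(B)}\dd t\Big).
\]
So $X_\infty$ is injective with invertible differential, and it is a diffeomorphism onto an open set. It pushes $f_0$ to $\pi$ because $X_t\to X_\infty$ almost everywhere and $f_t\to\pi$. In particular, its image has full measure.
\end{proof}

\subsection{Bounding the distance travelled}

The constants above depend on the target in an unspecified way. For a quantitative bound we need to count modes. We say that $\pi$ has \emph{at most $K$ modes at rate $\Lambda$} if the spectral projection $\Pi$ of $-\A$ onto $[0,\Lambda)$ has rank at most $K$.

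This holds if $\pi=\sum_{i=1}^Kw_i\pi_i$ is a mixture in which each $\pi_i$ has Poincar\'e constant at most $1/\Lambda$ (see \cite{KLV}). Indeed, $\|\nabla g\|_2^2\ge\Lambda\|g\|_2^2$ whenever $\int g\dd\pi_i=0$ for all $i$, and no nonzero $g$ in the range of $\Pi$ satisfies this inequality.

\begin{theorem}[Length is logarithmic in the relaxation time]\label{thm:length}
Suppose that $\pi$ has at most $K$ modes at rate $\Lambda$, and that the spectral gap of $-\A$ is at least $\lambda\in(0,\Lambda]$. Then, with an absolute constant $C$,
\[
\E\int_0^\infty|\dot X_t|\dd t\le\frac{CK^2}{\sqrt\Lambda}\,\log\Big(\frac{e\Lambda}{\lambda}\Big)\big(\sqrt H+H\big).
\]
\end{theorem}

\begin{remark}
The dimension, the mixture weights and the size of the derivatives of $\log\pi$ enter only through $\Lambda$, $\lambda$ and $H$. No bound on $f_0/\pi$ is needed beyond its entropy.
\end{remark}

The proof uses two lemmas. Pinsker's inequality bounds the net change of an observable $|\varphi|\le1$ along the flow by $\sqrt{2H}$. The first lemma bounds the sum of all its rises and falls.

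\begin{lemma}\label{lem:pinsker}
If $h$ is a bounded relative density and $|\varphi|\le1$, then
\[
\int_0^\infty|\ip\varphi{\A P_th}|\dd t\le\sqrt{2\Ent(h)}+4\Ent(h).
\]
\end{lemma}

\begin{proof}
Put $u_s=P_sh$ and $\varphi_s=P_s\varphi$, and define
\[
I=\int_0^\infty\!\!\int|\nabla\varphi_s||\nabla u_s|\dd\pi\dd s,\qquad Q=\int_0^\infty\!\!\int u_s|\nabla\varphi_s|^2\dd\pi\dd s .
\]
Both are finite because $h$ and $\varphi$ are bounded. Since $\ip\varphi{\A P_{2s}h}=-\int\nabla\varphi_s\cdot\nabla u_s\dd\pi$, the integral in the lemma is at most $2I$. Integration by parts gives
\[
\frac{\dd}{\dd s}\int u_s\varphi_s^2\dd\pi=-2\int u_s|\nabla\varphi_s|^2\dd\pi-4\int\varphi_s\nabla\varphi_s\cdot\nabla u_s\dd\pi ,
\]
so $2Q\le1+4I$. By Cauchy--Schwarz and (F2), $I^2\le\Ent(h)\,Q\le\Ent(h)(\frac12+2I)$. Hence $I\le\sqrt{\Ent(h)/2}+2\Ent(h)$.
\end{proof}

The second lemma replaces the bound $\|\nabla h\|_1\le\sqrt{\F(h)}$, which underlies \eqref{eq:OV}, by one that is linear in $\F(h)$.

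\begin{lemma}\label{lem:cheeger}
Suppose that $\pi$ has at most $K$ modes at rate $1$. Let $h$ be a relative density in the domain of $\A$, bounded above and bounded away from zero. Then for every $\delta\in(0,1]$,
\[
\|\nabla h\|_1\le4\F(h)+2(K+1)\log(1+2/\delta)\,\|\A h\|_1+\delta/2 .
\]
\end{lemma}

\begin{proof}
Let $h\le b$. Given a unit vector $z=(z_0,\dots,z_K)$, cut $[0,b]$ into consecutive intervals $J_0,\dots,J_K$ of lengths $bz_0^2,\dots,bz_K^2$. Let $S$ be the set of their endpoints. For $s\in(0,b]$ put
\[
\rho(s)=\operatorname{dist}(s,S),\qquad\omega(s)=\rho(s)+\delta s,\qquad G_z(s)=\sgn(z_i)\frac{\rho(s)}{\sqrt{\omega(s)}}\quad\text{if }s\in J_i .
\]
The function $G_z$ vanishes on $S$ and is locally Lipschitz on $(0,b]$. From $|\rho'|\le1$, $|\omega'|\le2$ and $\rho=\omega-\delta s$, we get
\[
|G_z'|^2\le4/\omega,\qquad G_z(s)^2\ge\omega(s)-2\delta s .
\]
For fixed $s$, the map $z\mapsto G_z(s)$ is odd and continuous, and it is bounded by $\sqrt b$. So $z\mapsto\Pi G_z(h)$ is an odd continuous map from the $K$-sphere to a space of dimension at most $K$. By the Borsuk--Ulam theorem it vanishes at some $z$, which we now fix.

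Put $N=\int|\nabla h|^2/\omega(h)\dd\pi$. Since $\Pi G_z(h)=0$,
\[
\int\omega(h)\dd\pi-2\delta\le\|G_z(h)\|_2^2\le\|\nabla G_z(h)\|_2^2\le4N .
\]
Cauchy--Schwarz then gives $\|\nabla h\|_1\le\sqrt{N(4N+2\delta)}\le2N+\delta/2$.

It remains to bound $N$. If $\rho(s)\ge s/2$, then $1/\omega(s)\le2/s$. Otherwise, a point $c\in S$ nearest to $s$ satisfies $s/2<c<3s/2$, so $|s-c|<c$ and $\omega(s)\ge|s-c|+\delta c/2$. Therefore
\[
\frac1{\omega(s)}\le\frac2s+\sum_{c\in S\setminus\{0\}}\frac{\mathbf 1_{|s-c|<c}}{|s-c|+\delta c/2}.
\]
The sum has at most $K+1$ terms, each with integral $2\log(1+2/\delta)$. Lemma \ref{lem:flux}(a) gives $N\le2\F(h)+(K+1)\log(1+2/\delta)\|\A h\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Rescale space so that $\Lambda=1$, and put $\kappa=\log(e/\lambda)\ge1$.

\emph{Step 1: indicator functions.} We show that every Borel set $E$ with $\pi(E)>0$ satisfies
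\begin{equation}\label{eq:ind}
\ell(\mathbf 1_E)\le CK^2\kappa\,\pi(E)\log\frac e{\pi(E)} .
\end{equation}
Put $M=\log(e/\pi(E))\ge1$, $u=\frac12(1+\mathbf 1_E/\pi(E))$ and $u_t=P_tu$. Then $u$ is a relative density with $\frac12\le u\le e^M$, so $\Ent(u)\le M$ and $\|u\|_2\le e^{M/2}$. Since $\ell(\mathbf 1_E)=2\pi(E)\ell(u)$, we need $\ell(u)\le CK^2\kappa M$. We split time at $M$ and at $t_1=M\kappa/\lambda\ge M$.

For short times, (F2) gives $\int_0^M\|\nabla u_t\|_1\dd t\le\sqrt{M\Ent(u)}\le M$.

For $t\ge t_1\ge1/\lambda$, the spectral theorem gives $\|\nabla u_t\|_2\le\sqrt\lambda\,e^{-\lambda t}e^{M/2}$. Hence
\[
\int_{t_1}^\infty\|\nabla u_t\|_1\dd t\le e^{\kappa/2+M/2-M\kappa}\le1 .
\]

For the times in between, equip the range of $\Pi$ with the $L^1(\pi)$ norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals to $L^1(\pi)$ gives at most $K$ functions $|\varphi_i|\le1$ such that $\|g\|_1\le\sum_i|\ip{\varphi_i}g|$ on the range of $\Pi$. With $r_t=(1-\Pi)\A u_t$, it follows that
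\[
\|\A u_t\|_1\le\sum_i|\ip{\varphi_i}{\A u_t}|+(K+1)\|r_t\|_1 .
\]
For $t\ge1$ we have $\|r_t\|_1\le\|r_t\|_2\le e^{-t+M/2}$. Lemma \ref{lem:pinsker} now yields
\[
\int_M^\infty\|\A u_t\|_1\dd t\le K(\sqrt{2M}+4M)+K+1\le8KM .
\]
Apply Lemma \ref{lem:cheeger} to $u_t$ with $\delta=\lambda/\kappa$, for which $\delta t_1=M$ and $\log(1+2/\delta)\le2\kappa$. We get
\[
\int_M^{t_1}\|\nabla u_t\|_1\dd t\le4M+64K^2\kappa M+M/2 .
\]
The three ranges together prove \eqref{eq:ind}.

\emph{Step 2: general data.} We may assume $H>0$. Let $g=h_0-1$ and $\theta=\min(1,\sqrt H)$. Write $g_\pm=\int_0^\infty\mathbf 1_{\{g_\pm>s\}}\dd s$. By (F3), $g\mapsto\nabla P_tg(x)$ is bounded on $L^1(\pi)$, so it commutes with this integral. Hence $\ell(g_\pm)\le\int_0^\infty\ell(\mathbf 1_{\{g_\pm>s\}})\dd s$.

Use \eqref{eq:ind} and the elementary inequality $p\log(e/p)\le py+e^{-y}$, with $p=\pi(g_\pm>s)$ and $y=2\log(1+s/\theta)$. This gives
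\[
\ell(h_0)\le\ell(g_+)+\ell(g_-)\le CK^2\kappa\Big(\theta+\int|g|\log(1+|g|/\theta)\dd\pi\Big).
\]
Since $\theta\le1$ and $g\ge-1$,
\[
|g|\log(1+|g|/\theta)\le\theta^{-1}|g|\log(1+|g|)\le2\theta^{-1}\big((1+g)\log(1+g)-g\big).
\]
The right side integrates to $2H/\theta$, and $\theta+2H/\theta\le3(\sqrt H+H)$. The theorem follows from \eqref{eq:ell}.
\end{proof}

\subsection{Learned scores}

An error in the score displaces the particles directly. It also changes their law, and the flow may spend an arbitrarily long time repairing that change. Theorem \ref{thm:grad} bounds the local motion caused by the repair in terms of the $L^1$ size of the change alone.

\begin{theorem}[Summable score error guarantees stopping]\label{thm:learned}
Let $\tilde X_t$ be a solution of \eqref{eq:SBTM}, and put $\varepsilon_k=\int_k^{k+1}L_t\dd t$. If $\sum_{k\ge0}\sqrt{\varepsilon_k}<\infty$, then almost every trajectory has finite length, and its limit has law $\pi$.
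\end{theorem}

\begin{proof}
Let $H'=H+\frac12\sum_k\varepsilon_k<\infty$ and $e_t=s_t-\score\tilde f_t$.

\emph{Step 1: restarting the exact flow.} Fix $k$. For $t\in[k,k+2]$ write $a=\tilde h_t$ and $b=P_{t-k}\tilde h_k$. Then
\[
\pi\,\partial_ta=\nabla\cdot\big(\pi(\nabla a+ae_t)\big),\qquad\pi\,\partial_tb=\nabla\cdot(\pi\nabla b).
\]
By \eqref{eq:ISH} and (F2), $\int_k^{k+2}(\F(a)+\F(b))\dd t\le3H'$. Put $\psi=(a-b)^2/(a+b)$ and $W=b\nabla a-a\nabla b$. The partial derivatives $\psi_a=1-4b^2/(a+b)^2$ and $\psi_b=1-4a^2/(a+b)^2$ are bounded, and
\[
\nabla\psi_a\cdot(\nabla a+ae_t)+\nabla\psi_b\cdot\nabla b=\frac{8|W|^2+8ab\,W\cdot e_t}{(a+b)^3}\ge\frac{4|W|^2}{(a+b)^3}-a|e_t|^2 .
\]
The last step uses Young's inequality and $4ab^2\le(a+b)^3$.

Differentiate $\int\chi\psi\dd\pi$ in time, for compactly supported cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. The terms containing $\nabla\chi$ vanish in the limit, because $\nabla a$, $\nabla b$ and $ae_t$ are integrable against $\dd\pi\dd t$. Since $\psi=0$ at time $k$, we obtain
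\begin{equation}\label{eq:compare}
\int\psi(t)\dd\pi+4\int_k^t\!\int\frac{|W|^2}{(a+b)^3}\dd\pi\dd r\le\int_k^tL_r\dd r .
\end{equation}
We also have the identity $(a+b)\nabla(a-b)=2W+(a-b)\nabla(a+b)$. By Cauchy--Schwarz,
\[
\|a-b\|_1^2\le2\|\psi\|_1,\qquad
\|\nabla(a-b)\|_1\le\Big(8\int\frac{|W|^2}{(a+b)^3}\dd\pi\Big)^{1/2}+\|\psi\|_1^{1/2}\big(\F(a)+\F(b)\big)^{1/2}.
\]
Set $g_k=\tilde h_{k+1}-P_1\tilde h_k$. These bounds and \eqref{eq:compare} give
\begin{equation}\label{eq:window}
\|g_k\|_1\le\sqrt{2\varepsilon_k},\qquad\int_k^{k+2}\|\nabla(\tilde h_t-P_{t-k}\tilde h_k)\|_1\dd t\le(2+\sqrt{6H'})\sqrt{\varepsilon_k+\varepsilon_{k+1}} .
\end{equation}

\emph{Step 2: summing the repairs.} By telescoping,
\begin{equation}\label{eq:duhamel}
P_{t-k}\tilde h_k=P_th_0+\sum_{i<k}P_{t-i-1}g_i\qquad(t\ge k).
\end{equation}
For $t\in[k+1,k+2]$, every time index on the right is at least $1$. Sum over $k$, using \eqref{eq:window} and Theorem \ref{thm:grad}. For every ball $B$ we get
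\[
\int_1^\infty\!\!\int_B|\nabla\tilde h_t|\dd\pi\dd t\le C\Big(1+\sum_i\|g_i\|_1+\sum_k\sqrt{\varepsilon_k}\Big)<\infty .
\]
The integral over $t\in[0,1]$ is finite by \eqref{eq:ISH}. The velocity is $-\score\tilde h_t-e_t$, and $\int_0^\infty\E_{\tilde f_t}|e_t|\dd t\le\sum_k\sqrt{\varepsilon_k}$. So the length travelled inside each ball has finite expectation, and is almost surely finite.

A trajectory with finite length inside each ball crosses each annulus finitely many times. It therefore either has finite total length or tends to infinity. The $g_i$ have mean zero and summable norms, so \eqref{eq:duhamel} with $t=k$ and (F2) show that $\|\tilde h_k-1\|_1\to0$. Hence escape to infinity has probability zero, and the limit has law $\pi$.
\end{proof}

If $L_t\le\gamma(t)^2$ with $\gamma\ge0$ non-increasing, then $\sum_k\sqrt{\varepsilon_k}\le\gamma(0)+\int_0^\infty\gamma$. The next theorem gives the converse.

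\begin{theorem}[The threshold is sharp for every target]\label{thm:swirl}
Let $d\ge2$ and $p<1$, and let $\gamma\ge0$ be smooth with $\int_0^\infty\gamma=\infty$. There is a solution of \eqref{eq:SBTM} with $\tilde f_t=f_t$ and $L_t\le\gamma(t)^2$ for all $t$, whose trajectory has no limit in $\R^d$ with probability at least $p$.
\end{theorem}

\begin{proof}
Choose a smooth, compactly supported, divergence-free field $\zeta$ with $\pi(\zeta\ne0)>p$. For instance, take $\zeta=(-\partial_2\chi,\partial_1\chi,0,\dots,0)$ for a wide radial bump function $\chi$. Put $s_t=\score f_t-c\gamma(t)\zeta/f_t$ with $c>0$. As in the proof of Theorem \ref{thm:stop}, $f_t$ is bounded above and away from zero on the support of $\zeta$, uniformly in $t$. The added current $c\gamma\zeta$ is divergence-free, so $\tilde f_t=f_t$ by (F4). Inequality \eqref{eq:ISH} holds by (F2). For small $c$, we have $L_t=c^2\gamma(t)^2\int|\zeta|^2/f_t\dd x\le\gamma(t)^2$.

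Suppose that a trajectory converges to a point $y$ with $\zeta(y)\ne0$. For some $c'>0$ and all large $t$,
\[
\frac{\dd}{\dd t}\,\zeta(y)\cdot\tilde X_t\ge c'\gamma(t)-|\zeta(y)||v_t(\tilde X_t)| .
\]
The last term is integrable by \eqref{eq:vint}. So $\zeta(y)\cdot\tilde X_t\to\infty$, a contradiction. Every convergent trajectory therefore eventually stays outside any given compact set $\Gamma\subset\{\zeta\ne0\}$. Since $\mathbb P(\tilde X_t\in\Gamma)\to\pi(\Gamma)$, the probability of having no limit is at least $\pi(\Gamma)$. Choose $\Gamma$ with $\pi(\Gamma)\ge p$.
\end{proof}

\section{Examples}\label{sec:ex}

We compare our bounds with \eqref{eq:OV} on three kinds of target. All statements in this section are analytic.

\subsection{Heavy-tailed target}

Let $\pi\propto(1+|x|^2)^{-(d+1)/2}$ and $f_0=\N(0,I)$, so that $H<\infty$. By Theorem \ref{thm:stop}, almost every particle travels a finite distance, and its final position depends smoothly on the seed. Since $\E_\pi|x|=\infty$, the expected distance is infinite, and so is the right side of \eqref{eq:OV}. Thus no bound on the decay of the Fisher information could prove Theorem \ref{thm:stop} through \eqref{eq:OV}.

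Now let $d\ge2$ and $\delta>0$. The function $t\mapsto\sqrt{\delta\F(h_t)}$ is lower semicontinuous by Fatou's lemma, and its integral is infinite. So it has a smooth minorant $\gamma\ge0$ with infinite integral. By Theorem \ref{thm:swirl}, the relative accuracy $L_t\le\delta\F(\tilde f_t\|\pi)$ does not make the particles stop, however small $\delta$ is. With $\delta=\frac12$, this is the condition under which \cite[Theorem 3.2]{ISH} recovers the rate of entropy dissipation up to a constant factor.

\subsection{Gaussian mixture}

Let $\pi=\sum_{i=1}^Kw_i\N(m_i,I)$ with $|m_i|\le R$, and let $f_0=\N(0,I)$. This family includes the one-dimensional mixtures sampled in \cite{ISH}. It has at most $K$ modes at rate $1$. Its Poincar\'e constant is at most $e^{4R^2}$, by the bound of \cite{BGMZ} for the convolution of $\N(0,I)$ with a probability measure supported in a ball of radius $R$. Convexity of relative entropy gives $H\le R^2/2$. Theorem \ref{thm:length} yields
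\[
\E\int_0^\infty|\dot X_t|\dd t\le CK^2(1+R)^4
\]
for all weights and in every dimension. The relaxation time, in contrast, can be exponential in $R^2$.

\subsection{Logistic mixture}

Let $\nu(x)=1/(4\cosh^2(x/2))$ on $\R$. Its distribution function $\Psi$ satisfies $\nu=\Psi(1-\Psi)$, so Cheeger's inequality gives a spectral gap of at least $\Lambda=1/16$. Also $|(\log\nu)'|\le1$ and $|(\log\nu)''|\le\frac12$. For $R\ge1$ take
\[
\pi=\tfrac12\nu(\cdot+R)+\tfrac12\nu(\cdot-R),\qquad f_0=\nu(\cdot+R).
\]
Then $K=2$, $h_0\le2$ and $H\le\log2$. Since $e^{-R}\le\pi/\nu\le e^R$, we may take $\lambda=e^{-2R}\Lambda$. Theorem \ref{thm:length} bounds the expected length by $CR$. The mean moves from $-R$ to $0$, so the expected length is at least $R$. The logarithm in Theorem \ref{thm:length} is therefore sharp.

The bound \eqref{eq:OV} is exponentially larger. Let $g(x)=\max(-1,\min(x,1))$. Then $\|g'\|_2\le Ce^{-R/2}$, and for an absolute constant $c>0$,
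\[
c\le|\ip g{h_0-1}|\le\|g'\|_2\int_0^\infty\|h_t'\|_2\dd t\le Ce^{-R/2}\int_0^\infty\sqrt{2\F(h_t)}\dd t .
\]
So the right side of \eqref{eq:OV} is at least of order $e^{R/2}$, while the left side is of order $R$.

Finally, take $\pi=\nu$ and $f_0=\nu(\cdot+R)$ for any $R>0$. Now $K=1$, $\lambda=\Lambda$ and $H\le\min(R,R^2/4)$, and the expected length is at least $R$. So the factor $\sqrt H+H$ is sharp for both small and large $H$.

\section{Conclusion}\label{sec:concl}

The deterministic Langevin flow defines a smooth, almost everywhere invertible map from seeds to samples for every smooth positive target. Metastability makes the particles wait for a long time, but with a bounded number of modes it lengthens their paths only logarithmically. A learned score preserves convergence of the trajectories when the square root of its loss is summable.

Our results concern continuous time and the population loss. We have not shown that any particular training procedure achieves the decay required in Theorem \ref{thm:learned}. We also leave open the optimal dependence on $K$ in Theorem \ref{thm:length}, and the question of which targets have $\Omega=\R^d$.

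\end{document}
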